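# Free-Lunch Learning in the Long Run: Sharp Limits on Maintaining Memories by Relearning

Claude

*Autonomous unpublished manuscript*

Relearning some forgotten associations restores others that share their synapses. In a single episode, this *free-lunch learning* (FLL) can reduce the error on an association by an arbitrarily large factor $G$. We ask how much of the benefit remains when forgetting never stops and relearning is repeated indefinitely. We compare a linear network that stores linearly independent associations with one that gives each association a private synapse and the same amount of practice. We prove that (1) under random practice, FLL only redistributes error; (2) under any fixed schedule, the geometric mean of the long-run gains is at most 2, and this constant is sharp; (3) the largest long-run gain of a single association is $\frac12(\ln G+\ln\ln G)+O(1)$; and (4) the geometric mean gain remains bounded even if practice is guided by the current errors. None of these bounds depends on the size of the network.

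## 1 Introduction

A lunch that is free once need not be free every day. People who relearn part of a forgotten set of associations can recover some of the rest (Stone, Hunkin, & Hornby, 2001), and so can neural networks (Hinton & Plaut, 1987). Stone and Jupp (2007) proved that this effect occurs in linear networks when forgetting is an isotropic drift of the weights. They later showed that it is reversed when forgetting is a decay of the weights (Stone & Jupp, 2008).

Both analyses treat one episode of forgetting followed by one of relearning. A lasting memory goes through this cycle many times. If practice on each association helps to repair the others, then shared synapses should make a collection of memories much cheaper to maintain. We show that they do not, and we determine how much can be saved.

**1.1 The Geometry of Repeated Relearning.** Consider two weights and two associations $A_1$ and $A_2$, with unit input vectors at an angle $\theta$. The weight vectors that satisfy $A_i$ form a line $L_i$. Let each weight drift with variance $\sigma^2$ per unit time.

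Suppose that $A_2$ is relearned constantly, so that the weight vector stays on $L_2$. If its distance from $L_1\cap L_2$ is $z$, then the squared error on $A_1$ is $z^2\sin^2\theta$. Thus $A_1$ is forgotten more slowly by the factor $G=1/\sin^2\theta$. This is FLL.

Now let $A_1$ also be relearned, at regular intervals of length $1/p$. Each time, the weight vector is projected onto $L_1$ and then back onto $L_2$, which multiplies $z$ by $\cos^2\theta$. So the small angle that protects $A_1$ from forgetting also makes it hard to repair. The squared error on $A_1$ has the time average

$$\frac{\sigma^2\sin^2\theta}{p}\left(\frac1{1-\cos^4\theta}-\frac12\right)=\frac{\sigma^2}{2p}\cdot\frac{1+\cos^4\theta}{1+\cos^2\theta}.$$

With a private synapse, the average would be $\sigma^2/(2p)$. The gain is never more than 1.21, and it tends to 1 as $G\to\infty$.

In larger networks, a sequence of projections can move errors between directions, store them, and later use them to cancel other errors. Our results limit what any such sequence can achieve.

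## 2 Methods

A linear network with $n$ weights stores $N\le n$ associations. Its input vectors $x_1,\dots,x_N$ have unit length and are linearly independent, but are otherwise arbitrary. Independence holds with probability 1 in the main setting of Stone and Jupp (2007).

At time 0, all associations have been learned exactly. Let $v(t)$ be the subsequent displacement of the weights, so that the output error on association $j$ is $r_j(t)=x_j\cdot v(t)$. Forgetting adds to $v$ a Brownian motion with covariance $\sigma^2I$ per unit time.

A *trial* presents a nonempty subset $S$ of the associations and applies the delta rule with a learning rate $\eta>0$:

$$v\mapsto(I-H)v,\qquad H=\eta\sum_{j\in S}x_jx_j^T.\tag{2.1}$$

We assume that trials do not overshoot, that is, $H\preceq I$. In particular, $\eta\le1$. A trial with $S=\{j\}$ and $\eta=1$ relearns association $j$ exactly, and we call it a *full correction*.

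A *schedule* specifies the time, subset, and learning rate of each trial. Several trials may be applied in succession at one instant. A schedule is *fixed* if it is deterministic. It has *feedback* if its choices may depend on the history of the weights and on independent randomization.

Let $m_j(T)$ be the expected number of presentations of association $j$ up to time $T$. Its practice rate and long-run error are

$$p_j=\limsup_{T\to\infty}\frac{m_j(T)}T,\qquad \bar E_j=\limsup_{T\to\infty}\frac1T\int_0^T\mathrm E[r_j(t)^2]\,dt.$$

We assume that $0<p_j<\infty$ and $\bar E_j<\infty$.

If each association has a private synapse, the best fixed schedule with rate $p_j$ consists of evenly spaced full corrections, and its error is $\sigma^2/(2p_j)$. We therefore define the *long-run gain* by

$$g_j=\frac{\sigma^2}{2p_j\bar E_j}.\tag{2.2}$$

The *one-shot gain* $G_j$ is the factor by which the expected squared error on association $j$ falls when, after one period of forgetting, all the other associations are relearned completely. Complete relearning is an orthogonal projection, so $1/G_j$ is the squared distance from $x_j$ to the span of the other inputs. For independent isotropic inputs, $\mathrm E[1/G_j]=(n-N+1)/n$, in agreement with theorem 2 of Stone and Jupp (2007).

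## 3 Results

We state four theorems here and prove them in the appendixes.

In *random practice*, the associations are presented singly, at the times of independent Poisson processes with rates $p_j$, and with a common learning rate $\eta\le1$. With private synapses, the long-run errors are then $E_j^0=\sigma^2/[\eta(2-\eta)p_j]$.

**Theorem 1.** *Under random practice,*

$$\bar E_j=\Big(1-\frac\eta2\Big)E_j^0+\frac\eta2\sum_iW_{ji}\bar E_i,\tag{3.1}$$

*where*

$$W_{ji}=2p_i\int_0^\infty\big(x_j^Te^{-tB}x_i\big)^2dt,\qquad B=\sum_ip_ix_ix_i^T.$$

*The nonnegative matrix $W$ has row sums equal to 1 and satisfies $p_jW_{ji}=p_iW_{ij}$.*

It follows that $\sum_jp_j\bar E_j=\sum_jp_jE_j^0$, so a benefit to one association is paid for by others. Also $\bar E_j>E_j^0/2$, however intensively the others are practiced. If all the rates are equal, then the unique solution of equation 3.1 is $\bar E_j=E_j^0$. In that case, shared synapses make no difference to any association.

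A carefully designed schedule can do better, but only by a constant factor on average.

**Theorem 2.** *For every network and every fixed schedule,*

$$\Big(\prod_{j=1}^Ng_j\Big)^{1/N}\le2\qquad\text{and}\qquad\frac1N\sum_{j=1}^Ng_j\le\frac{27}2.\tag{3.2}$$

*The constant 2 cannot be lowered.*

For example, suppose that $R=\sum_jp_j$ presentations are available per unit time. The first bound and the inequality of arithmetic and geometric means give

$$\frac1N\sum_j\bar E_j\ge\frac{\sigma^2N}{4R}.\tag{3.3}$$

Private synapses, practiced in rotation, achieve $\sigma^2N/(2R)$. Hence no choice of inputs and fixed schedule saves more than half of the practice. The second bound shows that a few sacrificed associations cannot buy a large gain for all the rest: at most a fraction $13.5/g$ can have gain $g$ or more.

One favored association can nevertheless have an unbounded gain.

**Theorem 3.** *For every network, every fixed schedule, and every $0<\beta<1$,*

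$$g_j\le\frac{1+\ln(G_j/\beta)}{2(1-\beta)^2}.\tag{3.4}$$

*Let $g^*(G)$ be the supremum of $g_1$ over all networks with $G_1\le G$ and all fixed schedules. Then, as $G\to\infty$,*

$$g^*(G)=\tfrac12(\ln G+\ln\ln G)+O(1).\tag{3.5}$$

These statements allow unlimited practice on the other associations. Taking $\beta=0.03$ shows that a millionfold one-shot gain is worth less than a factor of 10 in the long run. For isotropic random inputs with $N=n$, the one-shot gain is typically of order $n$, so the long-run gain is typically at most about $\frac12\ln n$.

Finally, a learner may monitor the errors and practice whatever most needs it. With a private synapse, making a full correction whenever $|r_j|$ reaches a threshold gives $p_j\bar E_j=\sigma^2/6$ (Åström & Bernhardsson, 2002).

**Theorem 4.** *For every network and every schedule with feedback,*

$$\Big(\prod_{j=1}^Np_j\bar E_j\Big)^{1/N}\ge\frac{\sigma^2}{2\pi e}.\tag{3.6}$$

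Thus, in geometric mean, shared synapses improve on the threshold rule by a factor of at most $\pi e/3<2.85$.

## 4 Discussion

Theorems 1 to 4 separate the recovery of memories from their maintenance. Shared synapses can make recovery arbitrarily effective. However, the practice needed to hold $N$ associations at a given mean error remains at least proportional to $N$, with a universal constant. Theorem 1 also makes a prediction: under prolonged random practice, overlap between representations can only help the least practiced association, and can only harm the most practiced one.

The schedules that approach our bounds are contrived. Their purpose is to show that the bounds cannot be improved. We do not claim that the constants $27/2$ and $2\pi e$ are optimal. The examples for theorem 2 use very unequal rates, so they also leave open whether the 4 in equation 3.3 is optimal. The analysis assumes linear outputs, isotropic drift, and trials that do not overshoot.

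**Relation to Task Generalization.** Linear independence is essential. If $x_1$ lies in the span of the other inputs, then their practice keeps its error bounded even if it is never presented. This is generalization, which Stone and Jupp (2007) distinguished from FLL. In one episode, the two merge continuously as $G_1\to\infty$. In the long run, equation 3.4 shows that an input must be exponentially close to that span to obtain a large benefit.

**Relation to Earlier Work.** Raman and O'Leary (2021) studied the best magnitude of corrective plasticity under continual synaptic change. Our question concerns the practice that each association requires. Full corrections are steps of the Kaczmarz method, whose convergence and forgetting without drift have been studied by Strohmer and Vershynin (2009) and Evron et al. (2022), among others. With drift, the model is a tracking problem of adaptive filtering. The identity for $\sum_jp_j\bar E_j$ after theorem 1 is an instance of the energy relation of that field, and the proof of theorem 1 starts from its standard second-moment equation (Sayed, 2003). The trade-off between rate and error for one scalar Brownian motion is also known (Åström & Bernhardsson, 2002; Guo & Kostina, 2019). We know of no earlier counterpart of theorems 2 to 4 for overlapping inputs and arbitrary schedules.

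Several techniques are borrowed. Averaging an equation for an inverse covariance, as in section A.3, is used in sensor scheduling (Le Ny, Feron, & Dahleh, 2011). Section A.6 adapts the idea of bounding a system's gain by its Hankel singular values (Glover, 1984). The use of many projections to produce a rotation is familiar from quantum measurement (Aharonov & Vardi, 1980). Appendix C adapts the transport proof of Sobolev inequalities, which goes back to Gromov (see Cordero-Erausquin, Nazaret, & Villani, 2004).

## Appendix A: Analysis of Random and Fixed Schedules

We set $\sigma=1$ in all the appendixes. Components of $v$ orthogonal to every input affect no error, so in appendixes A and C we take $n=N$. Let $X$ be the invertible matrix with rows $x_j^T$. Let $y_1,\dots,y_N$ be the dual basis, so that $y_i\cdot x_j=\delta_{ij}$ and $\|y_j\|^2=G_j$. Put

$$\Sigma(t)=\mathrm E[v(t)v(t)^T],\qquad E_j(t)=x_j^T\Sigma(t)x_j.$$

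**A.1 Effect of One Trial.** Since $0\preceq H\preceq I$, we have $I-(I-H)^2\succeq H$. Together with $\eta\le1$, this gives

$$\|v\|^2-\|(I-H)v\|^2\ge v^THv\ge\sum_{i\in S}(\eta\,x_i\cdot v)^2.\tag{A.1}$$

Drift increases $\mathrm E\|v\|^2$ at rate $N$. Hence

$$\mathrm E\|v(T)\|^2+\mathrm E\big[\text{total decrease of }\|v\|^2\text{ in trials up to time }T\big]\le NT.\tag{A.2}$$

This also holds with feedback, by Itô's formula, localization, and Fatou's lemma.

**A.2 Random Practice.** Under random practice,

$$\Sigma'=I-\eta(B\Sigma+\Sigma B)+\eta^2\sum_ip_i(x_i^T\Sigma x_i)\,x_ix_i^T.$$

Without the term $I$, this equation describes second moments in the absence of drift. It then preserves positive semidefiniteness and gives $(\operatorname{tr}\Sigma)'=-\eta(2-\eta)\operatorname{tr}(B\Sigma)$. Because $B$ is positive definite, the homogeneous solutions decay exponentially. So $\Sigma(t)$ converges to the stationary solution, which satisfies

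$$\Sigma=\frac{B^{-1}}{2\eta}+\eta\sum_ip_i\bar E_i\int_0^\infty e^{-tB}x_ix_i^Te^{-tB}\,dt.$$

Since $B=X^T\operatorname{diag}(p_i)X$, we have $x_j^TB^{-1}x_j=1/p_j$. Multiplying by $x_j^T$ on the left and $x_j$ on the right gives equation 3.1. The symmetry of $p_jW_{ji}$ is immediate, and

$$\sum_iW_{ji}=2\int_0^\infty x_j^Te^{-tB}Be^{-tB}x_j\,dt=\|x_j\|^2=1.$$

This proves theorem 1.

**A.3 The Geometric Mean Gain.** For the rest of this appendix, the schedule is fixed. Number the trials in order, with times $0<t_1\le t_2\le\cdots$, subsets $S_k$, learning rates $\eta_k$, and matrices $H_k$.

Fix a unit vector $y$ and a number $\kappa>0$, and put

$$C(t)=\Sigma(t)+\kappa I,\qquad\phi(t)=y^TC(t)^{-1}y.$$

Between trials, $C'=I$. Two applications of the Cauchy–Schwarz inequality give

$$-\phi'=\|C^{-1}y\|^2\ge\phi^2\ge(y^T\Sigma y+\kappa)^{-2}.\tag{A.3}$$

A trial with $M=I-H$ replaces $C$ by $C_+=MCM+\kappa(I-M^2)\succeq MCM+\kappa H$. For every vector $a$,

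$$\begin{aligned}2a\cdot y-a^TC_+a&\le\big[2(Ma)\cdot y-(Ma)^TC(Ma)\big]+\big[2a^THy-\kappa a^THa\big]\\&\le y^TC^{-1}y+y^THy/\kappa.\end{aligned}$$

Maximizing over $a$ shows that the trial increases $\phi$ by at most $y^THy/\kappa$. Define

$$\Sigma_T=\frac1T\int_0^T\Sigma(t)\,dt,\qquad B_T=\frac1T\Big(I+\sum_jm_j(T)x_jx_j^T\Big),\qquad b=y^TB_Ty.$$

Since $\phi(0)=1/\kappa$, $\phi(T)\ge0$, and $\eta_k\le1$, integrating equation A.3 gives

$$\frac1T\int_0^T(y^T\Sigma(t)y+\kappa)^{-2}dt\le\frac b\kappa.$$

By Jensen's inequality, $y^T\Sigma_Ty\ge\sqrt{\kappa/b}-\kappa$. Choosing $\kappa=1/(4b)$, we obtain

$$(y^T\Sigma_Ty)(y^TB_Ty)\ge\frac14\qquad\text{for every unit vector }y.\tag{A.4}$$

Let $b_1\le\dots\le b_N$ be the eigenvalues of $B_T$. Every unit vector in the span of the first $k$ eigenvectors has $y^T\Sigma_Ty\ge1/(4b_k)$. By the Courant–Fischer theorem, the $k$th largest eigenvalue of $\Sigma_T$ is at least $1/(4b_k)$. Therefore $\det\Sigma_T\det B_T\ge4^{-N}$.

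Given $\varepsilon>0$, we have $B_T\preceq X^T\operatorname{diag}(p_j+\varepsilon)X$ for all large $T$. The diagonal entries of $X\Sigma_TX^T$ are also eventually at most $\bar E_j+\varepsilon$. Hadamard's inequality gives

$$4^{-N}\le\det(X\Sigma_TX^T)\prod_j(p_j+\varepsilon)\le\prod_j(\bar E_j+\varepsilon)(p_j+\varepsilon).$$

Letting $\varepsilon\to0$ proves the first bound in theorem 2.

**A.4 Tracing an Error Backward.** Let $M(t,s)$ be the product of the matrices $I-H_k$ with $s<t_k\le t$, with later trials on the left. Put $\psi_j(t,s)=M(t,s)^Tx_j$. Since $v(t)$ is the integral of $M(t,s)$ against the Brownian drift,

$$E_j(t)=\int_0^t\|\psi_j(t,s)\|^2ds.\tag{A.5}$$

For $t_k\le t$, let $M_k(t)$ be the corresponding product over the trials $l>k$ with $t_l\le t$. Define

$$f_{ji}(t,k)=\eta_k\,x_j^TM_k(t)x_i\quad\text{if }i\in S_k,$$

and $f_{ji}(t,k)=0$ otherwise.

Multiplying $M_k(t)^Tx_j$ by $I-H_k$ subtracts $\sum_if_{ji}(t,k)x_i$ from it. This lowers its inner product with $y_j$ by $f_{jj}(t,k)$. By equation A.1, it lowers its squared length by at least $\sum_if_{ji}(t,k)^2$. Hence, for $0\le s\le\tau\le t$,

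$$y_j\cdot\psi_j(t,s)+\sum_{s<t_k\le t}f_{jj}(t,k)=1,\tag{A.6}$$

$$\|\psi_j(t,\tau)\|^2\ge\|\psi_j(t,s)\|^2+\sum_{s<t_k\le\tau}\sum_if_{ji}(t,k)^2.\tag{A.7}$$

**A.5 The Gain of One Association.** Put $\Delta=G_j/p_j$ and let $t\ge\Delta$. The sums below run over the presentations of $j$ in $(t-\Delta,t]$. Write $\alpha=y_j\cdot\psi_j(t,t-\Delta)$, so that $\alpha^2\le G_j\|\psi_j(t,t-\Delta)\|^2$. Integrating equation A.7 over $t-\Delta\le\tau\le t$ gives

$$E_j(t)\ge\frac{\alpha^2}{p_j}+\sum_k(t-t_k)f_{jj}(t,k)^2.$$

Equation A.6 and the Cauchy–Schwarz inequality then give

$$E_j(t)\ge\frac1{D(t)},\qquad D(t)=p_j+\sum_k\frac1{t-t_k}.$$

Let $\Omega$ be the set of $t\in[\Delta,T]$ with no presentation of $j$ in $[t-\beta/p_j,t]$. Its measure is at least $(1-\beta-o(1))T$. Each presentation contributes at most $\ln(G_j/\beta)$ to $\int_\Omega D$, so

$$\int_\Omega D\le p_jT\big(1+\ln(G_j/\beta)+o(1)\big).$$

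Since $\int_\Omega E_j\ge|\Omega|^2/\int_\Omega D$, equation 3.4 follows. Taking $\beta=1/\ln G$ gives the upper bound in equation 3.5.

**A.6 The Arithmetic Mean Gain.** The idea is that past trials influence future errors only through $N$ weights. We express this as a bound on the rank of an operator.

Put $\ell_i=1/(3p_i)$. Give each presentation $k$ of association $i$, in order, a half-open interval $I_{ik}$ of length $\ell_i$. The interval starts at $t_k$ or at the end of the previous interval for $i$, whichever is later. Call a time *free for $i$* if it lies in none of these intervals.

If $t$ is free for $i$, then every $I_{ik}$ with $t_k\le t$ ends by time $t$. The free times in $[0,T]$ have measure at least $T-\ell_im_i(T)\ge(2/3-o(1))T$.

Fix positive numbers $a_1,\dots,a_N$. For $0<s<t<T$, define an $N\times N$ matrix $F(t,s)$ by

$$F_{ji}(t,s)=a_j\ell_i^{-1/2}f_{ji}(t,k)\quad\text{if }t\text{ is free for }j\text{ and }s\in I_{ik}.$$

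Set $F_{ji}(t,s)=0$ in all other cases. If $t$ is free for $j$, equation A.6 gives

$$\int_0^tF_{jj}(t,s)\,ds=a_j\sqrt{\ell_j}\,\big(1-y_j\cdot\psi_j(t,0)\big).$$

By equations A.5 and A.7, $\|\psi_j(t,0)\|^2\le\min\{1,E_j(t)/t\}$. Consequently,

$$\int_0^T\|\psi_j(t,0)\|\,dt\le1+\Big(\ln T\int_0^TE_j(t)\,dt\Big)^{1/2}=o(T),$$

and so

$$\frac12\iint\operatorname{tr}F(t,s)\,ds\,dt\ge T\sum_j\frac{a_j}{\sqrt{27p_j}}-o(T).\tag{A.8}$$

For $0<\tau<T$, let $\Gamma_\tau$ be the operator on $L^2((0,\infty);\mathbb R^N)$ with kernel

$$\Gamma_\tau(u,u')=F(\tau+u,\tau-u').$$

If $\tau-u'\in I_{ik}$, then $t_k<\tau$, and hence $M_k(\tau+u)=M(\tau+u,\tau)M_k(\tau)$. The kernel is therefore an $N\times N$ matrix depending only on $u$, times one depending only on $u'$. Both factors are bounded and have bounded support. Thus $\Gamma_\tau$ has rank at most $N$, and

$$\int_0^\infty\operatorname{tr}F(\tau+u,\tau-u)\,du=\operatorname{tr}\Gamma_\tau\le\sqrt N\,\|\Gamma_\tau\|_{\rm HS},\tag{A.9}$$

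where HS denotes the Hilbert–Schmidt norm. Equation A.7 gives

$$\|\Gamma_\tau\|_{\rm HS}^2\le\sum_ja_j^2\int_\tau^T\|\psi_j(t,\tau)\|^2dt.$$

By equation A.5, the integral of this bound over $\tau$ is $\sum_ja_j^2\int_0^TE_j(t)\,dt$.

Now integrate equation A.9 over $\tau$. Its left side becomes the left side of equation A.8. Applying the Cauchy–Schwarz inequality on the right and letting $T\to\infty$, we find

$$\sum_j\frac{a_j}{\sqrt{27p_j}}\le\Big(N\sum_ja_j^2\bar E_j\Big)^{1/2}.$$

The choice $a_j=1/(\sqrt{p_j}\,\bar E_j)$ gives $\sum_j1/(p_j\bar E_j)\le27N$. This is the second bound in theorem 2.

## Appendix B: Schedules That Approach the Bounds

For a unit vector $h$, write $Q_h=I-hh^T$. This is a full correction on an association with input $h$. The schedules constructed here use only full corrections.

**B.1 Limits of Periodic Protocols.** A *protocol* of period $P$ applies matrices of norm at most 1 to $v$, at finitely many times in each period. Extend it periodically to negative times and define $M(t,s)$ as before. If $\|M(P,0)\|<1$, the long-run error on a unit input $x$ is

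$$\frac1P\int_0^P\int_0^\infty\|M(t,t-a)^Tx\|^2\,da\,dt.\tag{B.1}$$

For $a>2P$, the integrand is at most $\|M(P,0)\|^{2(a/P-2)}$.

Consider a sequence of protocols with the same period. Suppose that $x$ converges, that $M(t,s)$ converges almost everywhere, and that $M(P,0)$ converges to a matrix of norm less than 1. By dominated convergence, the limit may then be taken inside equation B.1.

**B.2 The Constant 2.** We use a few auxiliary associations, called *helpers*, to double the effect of practice on many others.

Let $U=\mathbb R^q$ with $q\ge3$. Take unit vectors $h_1,\dots,h_q$ in a plane of $U$, with $h_i$ at angle $i\pi/q$. A *sweep* applies $C=Q_{h_q}\cdots Q_{h_1}$. On the plane, $C$ has eigenvalues 0 and $-\cos^q(\pi/q)$, and on its orthogonal complement $C$ is the identity.

The negative eigenvalue is simple, so it persists when the $h_i$ are perturbed slightly to make them linearly independent. We obtain a unit vector $u\in U$ with $Cu=-\lambda u$, where $\lambda<1$ can be made arbitrarily close to 1 by taking $q$ large. Moreover, $\|C\|<1$ on $U$, because a vector whose length is preserved by a sweep is orthogonal to every $h_i$.

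Add $J$ associations with inputs

$$x_j=\sin\theta\,b_j+\cos\theta\,u,\qquad0<\theta<\pi/2,$$

where $b_1,\dots,b_J$ are orthonormal and orthogonal to $U$. All $N=J+q$ inputs are linearly independent.

Let $1/\delta$ be an integer, and apply a sweep at each multiple of $\delta$. At each integer time congruent to $j$ modulo $J$, follow this sweep by a *burst*: $k$ full corrections on $x_j$, with one sweep between consecutive corrections. Thus $p_j=k/J$.

Put $x_j^\perp=\cos\theta\,b_j-\sin\theta\,u$. Then

$$Q_{x_j}b_j=\cos\theta\,x_j^\perp,\qquad Q_{x_j}Cx_j^\perp=(\cos^2\theta-\lambda\sin^2\theta)\,x_j^\perp.$$

As $\delta\to0$, the sweeps between bursts annihilate $U$. In this limit, a burst on $x_j$ and the sweeps after it fix each $b_i$ with $i\ne j$ and multiply $b_j$ by

$$\mu=\cos^2\theta\,(\cos^2\theta-\lambda\sin^2\theta)^{k-1}.$$

The limit of $M(J,0)$ has norm at most $\cos\theta$. Section B.1 therefore gives

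$$\lim_{\delta\to0}p_j\bar E_j=k\sin^2\theta\left(\frac1{1-\mu^2}-\frac12\right).\tag{B.2}$$

As $\theta\to0$, this tends to $k/[2+2(k-1)(1+\lambda)]$. Given $\varepsilon>0$, we can thus fix the helpers, $k$, and $\theta$ so that equation B.2 is less than $1/4+\varepsilon$ for every $J$.

It remains to bound the helpers' errors. Let $v_U$ be the component of $v$ in $U$. A sweep lowers $\mathrm E\|v\|^2$ by at least $(1-\|C\|^2)\mathrm E\|v_U\|^2$, and $\mathrm E\|v_U\|^2$ increases between consecutive multiples of $\delta$. By equation A.2, each helper has long-run error at most $\delta N/(1-\|C\|^2)$. Its rate is $1/\delta+k-1$.

Hence, for small $\delta$, the geometric mean of rate times error over all $N$ associations is at most

$$\Big(\frac14+\varepsilon\Big)^{J/N}\Big(\frac{2N}{1-\|C\|^2}\Big)^{q/N}.$$

This tends to $1/4+\varepsilon$ as $J\to\infty$, which completes the proof of theorem 2.

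**B.3 Rotations from Projections.** We need the following fact.

**Lemma.** *Let $U$ be a subspace of dimension at least 2, and let $h\in U$ be a unit vector. If $O$ is orthogonal and fixes $U^\perp$ pointwise, then $OQ_h$ is a limit of finite products of matrices $Q_{h'}$ with $h'\in U$.*

*Proof.* Such limits are closed under multiplication. Let $R$ be a rotation through an angle $\omega$ in a plane of $U$ containing $h$, and let $h_i$ be $h$ rotated through $i\omega/q$. Since $\cos^q(\omega/q)\to1$, we have $Q_{h_q}\cdots Q_{h_0}\to RQ_h$.

For $\omega=\pi$, this limit is $Q_h$ followed by a reflection that reverses a chosen direction in $U\cap h^\perp$. Reflections generate the orthogonal group, so the lemma holds whenever $Oh=h$. A general $O$ is such a map followed by a plane rotation taking $h$ to $Oh$. ∎

**B.4 A Logarithmic Gain.** We make the helpers keep $K$ copies of one association, refresh the oldest copy at each presentation, and output the best weighted average of the copies. We first allow ideal operations and then replace them by trials.

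*Step 1: The ideal protocol.* Let $K\ge2$, and let $u_0,\dots,u_K$ be an orthonormal basis of $\mathbb R^{K+1}$. Put

$$x_1=u_1,\qquad y=\frac{u_1+\dots+u_K}{\sqrt K},\qquad U=y^\perp.$$

Let $\Pi$ fix $u_0$ and send $u_1\mapsto u_2\mapsto\dots\mapsto u_K\mapsto u_1$. Define the increasing function

$$V(a)=\Big(\sum_{k=1}^K\frac1{a+k-1}\Big)^{-1},\qquad V(0)=0.$$

Let $\delta=1/d$ for an integer $d\ge2$. For $1\le i<d$, the positive numbers $c_{ik}=V(i\delta)/(i\delta+k-1)$, $1\le k\le K$, sum to 1. The unit vector

$$\sum_{k=1}^Kc_{ik}u_k+\Big(1-\sum_{k=1}^Kc_{ik}^2\Big)^{1/2}u_0$$

therefore has the same inner product with $y$ as $x_1$ has. So it equals $R_i^Tx_1$ for some orthogonal $R_i$ that fixes $y$. Put $R_0=I$.

The protocol is as follows:

- At time $l+i\delta$, with $l$ an integer and $1\le i<d$, apply $R_iQ_{u_0}R_{i-1}^T$.
- At each integer time, apply $\Pi Q_{u_0}R_{d-1}^T$ and then $Q_{x_1}$.

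Thus $p_1=1$. On $[l+i\delta,l+(i+1)\delta)$, put $z=R_i^Tv$. The coordinates of $z$ drift independently, and $z_0$ is set to zero at each multiple of $\delta$. At integer times, $z_1,\dots,z_K$ are shifted cyclically and $z_1$ is set to zero.

For $l\ge K$, the coordinates $z_1,\dots,z_K$ at time $l+i\delta$ are therefore independent, and $z_k$ has variance $i\delta+k-1$. The error on $x_1$ at that time is $V(i\delta)$. It grows by at most $\delta$ before the next operation, so

$$\bar E_1\le\int_0^1V(a)\,da+\delta.\tag{B.3}$$

Now choose an integer $P>K$, and end the operations at each multiple of $P$ with a *reset* $v\mapsto yy^Tv$. Since $(Q_{x_1}\Pi Q_{u_0})^K=0$, a reset affects only the next $K$ units of time. During that time, $\mathrm E\|v\|^2\le K^2+K(K+1)\le3K^2$. Resets thus add at most $3K^3/P$ to the bound in equation B.3. Also $M(P,0)=0$.

*Step 2: Replacing operations by corrections.* Apart from $Q_{x_1}$ and the reset, every operation has the form $OQ_h$ of the lemma. Replace each by a close finite product of projections. By section B.1, the change in $\bar E_1$ can be made arbitrarily small, with $\|M(P,0)\|<1$. Let $h_1,\dots,h_q\in U$ be the vectors used, adding more if necessary so that they span $U$.

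*Step 3: Making the inputs independent.* Adjoin new orthonormal directions $b_1,\dots,b_q$, and put

$$h_i^\varepsilon=\frac{h_i+\varepsilon b_i}{\sqrt{1+\varepsilon^2}}.$$

These vectors are linearly independent, and their span $U_\varepsilon$ is orthogonal to $y$. Write $x_1=K^{-1/2}y+(1-1/K)^{1/2}u$ with $u\in U$. Since the $h_i$ span $U$, there are unit vectors $u^\varepsilon\in U_\varepsilon$ that tend to $u$ as $\varepsilon\to0$. Put

$$x_1^\varepsilon=K^{-1/2}y+(1-1/K)^{1/2}u^\varepsilon.$$

The inputs $x_1^\varepsilon,h_1^\varepsilon,\dots,h_q^\varepsilon$ are linearly independent, and $G_1=K$.

Use these inputs in the protocol of step 2, and replace each reset by repeated sweeps through the $h_i^\varepsilon$. Take enough sweeps that their product has norm at most $\varepsilon$ on $U_\varepsilon$. The result is a schedule in the sense of section 2.

The span of the inputs is invariant under every trial. We may therefore follow each replaced reset by the orthogonal projection onto that span without changing any error. The combined operation is within $\varepsilon$ of $yy^T$.

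As $\varepsilon\to0$, these protocols converge to one that acts on $\mathbb R^{K+1}$ as in step 2. The limit leaves the new directions unchanged between resets and annihilates them at resets. By section B.1, $\bar E_1$ converges to its value in step 2, and all long-run errors are finite for small $\varepsilon$.

Since $\delta$ and $1/P$ can be arbitrarily small, we have proved that $2g^*(K)\ge1/\int_0^1V(a)\,da$. Put $L=\sum_{k=2}^K1/k$, so that $L\ge\ln K-1$. For $0\le a\le1$, we have $V(a)\le a/(1+La)$, and hence

$$\int_0^1V(a)\,da\le\frac1L\Big(1-\frac{\ln(1+L)}L\Big).$$

It follows that $2g^*(K)\ge L+\ln(1+L)$. Taking $K=\lfloor G\rfloor$ completes the proof of theorem 3.

## Appendix C: Schedules with Feedback

The trial times are now stopping times of a filtration with respect to which the drift is Brownian. The subset and learning rate of each trial are measurable at its time. The weights need not be gaussian.

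We use the following result of Brenier (1991) and McCann (1997). Let $\rho$ be a probability density on $\mathbb R^N$ with finite second moment, and let $D$ be a convex body. There is a convex function $\varphi$ whose gradient carries $\rho$ to the uniform distribution on $D$, and

$$\det\nabla^2\varphi=\operatorname{vol}(D)\,\rho\qquad\rho\text{-almost everywhere}.\tag{C.1}$$

Here $\nabla^2\varphi$ is the density of the absolutely continuous part of the distributional Hessian.

Fix $T$ and $\varepsilon>0$. Let $\rho$ be the density of $v(t)+\xi$, where $t$ is uniform on $[0,T]$ and $\xi$ is gaussian with mean zero and covariance $\varepsilon I$. We take $t$, $\xi$, and the weight process to be independent. The density $\rho$ is positive and bounded and has finite second moment, so its entropy $\mathcal H=-\int\rho\ln\rho$ is finite. Take

$$D=\{z:|x_j\cdot z|\le p_j^{-1/2}\text{ for all }j\},\qquad\operatorname{vol}(D)=\frac{2^N}{|\det X|\prod_j\sqrt{p_j}}.$$

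Put $\Phi(z)=\mathrm E[\varphi(z+\xi)]$. This function is smooth and convex, and its gradient lies in $D$ everywhere.

The singular part of the Laplacian of $\varphi$ is nonnegative. The inequality of arithmetic and geometric means, equation C.1, and Jensen's inequality therefore give

$$\begin{aligned}\frac1T\,\mathrm E\int_0^T\Delta\Phi(v(t))\,dt&\ge\int\rho\operatorname{tr}\nabla^2\varphi\\&\ge N\operatorname{vol}(D)^{1/N}\int\rho^{1+1/N}\\&\ge N\operatorname{vol}(D)^{1/N}e^{-\mathcal H/N}.\end{aligned}\tag{C.2}$$

This bounds from below the rate at which drift raises $\Phi$. We next bound the rate at which trials can lower it.

Because $\nabla\Phi\in D$, trial $k$ changes $\Phi$ by at most $\sum_{j\in S_k}\eta_k|r_j|/\sqrt{p_j}$, where the errors are measured just before the trial. By the Cauchy–Schwarz inequality and equations A.1 and A.2, the expected sum of these quantities up to time $T$ is at most

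$$(NT)^{1/2}\Big(\sum_j\frac{m_j(T)}{p_j}\Big)^{1/2}\le NT(1+o(1)).$$

Equation A.2 also gives $\mathrm E|\Phi(v(T))-\Phi(0)|=O(\sqrt T)$, since the Lipschitz constant of $\Phi$ is bounded in terms of $D$ alone. The stochastic integral in Itô's formula has a bounded integrand and so has mean zero. Hence

$$\frac12\,\mathrm E\int_0^T\Delta\Phi(v(t))\,dt\le NT(1+o(1)).$$

Comparison with equation C.2 yields

$$e^{\mathcal H}\,|\det X|\prod_j\sqrt{p_j}\ge1-o(1).\tag{C.3}$$

The vector $X(v(t)+\xi)$ has entropy $\mathcal H+\ln|\det X|$. For large $T$, its $j$th coordinate has second moment at most $\bar E_j+2\varepsilon$. Independent gaussian coordinates maximize entropy under these constraints, so

$$e^{\mathcal H}|\det X|\le\prod_j\big[2\pi e(\bar E_j+2\varepsilon)\big]^{1/2}.$$

Substituting in equation C.3, and letting $T\to\infty$ and then $\varepsilon\to0$, gives $\prod_j(2\pi e\,p_j\bar E_j)\ge1$. This proves theorem 4.
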